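\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfO}{\mathsf{O}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\de}{\mathrm{d}_e}
\newcommand{\bp}{\bar\partial}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
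\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[A capacity criterion for delocalization of conditional bias]{A capacity criterion for delocalization of conditional bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unadjusted samplers are often run with a step size $h$ that does not shrink with the dimension $d$. The theory of \emph{delocalization of bias} justifies this under strong convexity or a log-Sobolev inequality. We determine what survives with no convexity or mixing assumption. Our potentials are sums of local terms on a graph of bounded degree, with bounded derivatives of orders two to four and with forces whose sixth moments under the sampled law are bounded. For leap-frog Hamiltonian Monte Carlo with short trajectories, and for BAOAB at any fixed friction, we bound the error in the conditional law of every site. For small $h$, the relative Fisher information is at most a constant times the capacity of the site for the random walk killed at rate $h^4$. Given six real coordinates per site, we attain this bound on every such graph with a non-convex potential that depends on $h$. The worst-case conditional bias therefore vanishes uniformly in the system size exactly when the graph is recurrent. On large periodic lattices it has order $h$ in one space dimension and $(\log(1/h))^{-1/2}$ in two. In three or more it has order $\min\{1,h^2\sqrt d\}$, so the step size scaling $d^{-1/4}$ is necessary for a single site. For torus-valued spins on a recurrent graph, uniqueness of the Gibbs measure implies that each fixed marginal is sampled accurately, uniformly in the system size.
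\end{abstract}
\maketitle

\section{Introduction}

Let $\pi\propto\exp(-V)$ be a distribution on $\bR^d$ or on the torus $\bT^d$. Hamiltonian Monte Carlo (HMC) and underdamped Langevin (UL) attach a momentum $p$ to the position $q$ and work with the energy $H(q,p)=V(q)+|p|^2/2$. Both discretize
\begin{equation}\label{eq:sde}
{\rm d}q_t=p_t\,{\rm d}t\,,\qquad {\rm d}p_t=-\nabla V(q_t)\,{\rm d}t-\gamma p_t\,{\rm d}t+\sqrt{2\gamma}\,{\rm d}B_t\,,
\end{equation}
with $\gamma=0$ for HMC and $\gamma>0$ for UL. The building blocks are a drift, a kick and a thermostat,
\[
\sfA_t(q,p)=(q+tp,p)\,,\quad \sfB_t(q,p)=(q,p-t\nabla V(q))\,,\quad \sfO_h(q,p)=\big(q,\eta p+\sqrt{1-\eta^2}\,\xi\big)\,,
\]
where $\eta=e^{-\gamma h}$ and $\xi$ is a fresh standard Gaussian vector. An iteration of \emph{unadjusted HMC} draws a standard Gaussian momentum and applies the leap-frog map $\sfB_{h/2}\sfA_h\sfB_{h/2}$ a total of $m$ times. We keep $T=mh$ fixed. An iteration of \emph{unadjusted UL} is one step $\sfB_{h/2}\sfA_{h/2}\sfO_h\sfA_{h/2}\sfB_{h/2}$ of the BAOAB scheme \cite{LM}. In either case $\pi_h$ denotes the position marginal of an invariant law.

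\subsection{Motivation}
A Metropolis correction removes the discrepancy between $\pi_h$ and $\pi$, but it forces $h\sim d^{-1/4}$ even for product targets \cite{Beskos}. Molecular dynamics usually omits the correction and uses the same step size for small and large systems. Chen, Cheng, Niles-Weed and Weare \cite{CCNW26} explain this for strongly log-concave targets with weak or sparse interactions: the bias of every low-dimensional marginal depends on $d$ only through logarithms. They ask for a theory under conditions that physical systems meet, and list non-log-concave targets first.

A physical system may be disordered, metastable or critical, and then no contraction estimate is available. Its marginals may also be very sensitive to a small change in $V$, so one cannot expect them to be accurate in general. One can still ask whether the simulation is in \emph{local equilibrium}: does each atom have the correct law given the others? For a set $\Lambda$ of sites we define the \emph{conditional bias}
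\begin{equation}\label{eq:bias}
\cB(\Lambda)=\Big(\sum_{x\in\Lambda}\bE_{\pi_h}\Big|\nabla_x\log\frac{\pi_h}{\pi}\Big|^2\Big)^{1/2},
\end{equation}
where $\nabla_x$ is the gradient in the coordinates of site $x$. Its square is the averaged relative Fisher information between the conditional laws of $q_\Lambda$ given the other sites, under $\pi_h$ and under $\pi$. It controls equilibrium identities such as configurational equipartition. Indeed, for a smooth compactly supported $f$, integration by parts gives
\begin{equation}\label{eq:stein}
\big|\bE_{\pi_h}[f\,\nabla_xV-\nabla_xf]\big|\le\|f\|_{L^2(\pi_h)}\,\cB(x)\,.
\end{equation}
If $\pi_h$ were the Gibbs measure of a modified potential with forces within $O(h^2)$ of the true ones, then $\cB(x)=O(h^2)$ at every site, whatever the mixing time. We show that this picture fails in the worst case, and we find the correct order.

\subsection{Literature review}
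Delocalization of bias was discovered for the overdamped Langevin algorithm in \cite{CCNW24} and extended to HMC and UL in \cite{CCNW26}. Both works assume strong convexity, and the UL result needs large friction. Lacker and Zhou \cite{LZ} treat the overdamped algorithm under a log-Sobolev inequality and conditional transport inequalities, using a hierarchy of marginal entropies. Chen, Pedrotti and Whalley \cite{CPW} study strongly convex ridge-separable targets. The known counterexamples in \cite{CCNW24,CPW} have dense interactions. Bounds for the full distribution, such as \cite{DE,CDMS}, allow non-convex targets but need a mixing rate. They give information about a typical site and not about a prescribed one. Fisher information was proposed as an accuracy criterion for non-log-concave sampling in \cite{BCESZ}, again for the full distribution.

The closest antecedent of our upper bound lies outside numerical analysis. Holley and Stroock \cite{HS77,HS81} proved that every stationary measure of a reversible lattice dynamics in one or two dimensions is Gibbs. They compare the entropy produced in a box with the flux through its boundary, and we borrow that strategy. See \cite{Fritz,BRW} for extensions, and \cite{FFL} for translation-invariant Hamiltonian systems with noise in the momenta. These results concern exact dynamics in continuous time. Stability under irreversible perturbations was proved for ferromagnets under a mixing condition in \cite{CdR}.

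Our lower bound starts from the view of a discretized dynamics as a system driven out of equilibrium \cite{SCC}, and from the principle that an asymmetric periodic potential can rectify such driving \cite{Reimann}. We compute the resulting current by an expansion of Talay--Tubaro type \cite{TT,LMS}. We know of no published result that relates the bias of a sampler to a capacity.

\subsection{Main results}
Let $G$ be a finite connected graph with vertex set $\sfS$ and degrees at most $\Delta$. Each vertex, or \emph{site}, carries $k$ coordinates, so $d=k|\sfS|$.

\begin{assumption}[local interactions]\label{as:local}
The function $e^{-V}$ is integrable, and $V=\sum_aV_a$, where $a$ ranges over the cliques of $G$ (sites, edges, triangles, and so on). Each $V_a$ is a $C^4$ function of the sites in $a$, with $|\nabla^jV_a|\le M$ for $j=2,3,4$.
\end{assumption}

\begin{assumption}[forces of bounded size]\label{as:force}
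The invariant law has finite second moments, and $\|\nabla V_a\|_{L^6(\pi_h)}\le M$ for every $a$.
\end{assumption}

The sparse potentials of \cite{CCNW26} are sums over cliques once sites at distance two are joined. We ask for more derivatives than \cite{CCNW26} does, but we assume no convexity, functional inequality or homogeneity. On the torus, Assumption~\ref{as:force} follows from Assumption~\ref{as:local} after enlarging $M$.

Write $\de\varphi$ for the difference of $\varphi:\sfS\to\bR$ across an edge $e$. For $\lambda>0$ and nonempty $\Lambda\subset\sfS$, set
\begin{equation}\label{eq:cap}
\Cp_\lambda(\Lambda)=\min\Big\{\sum_e(\de\varphi)^2+\lambda\sum_x\varphi_x^2\ :\ \varphi=1\text{ on }\Lambda\Big\}\,.
\end{equation}
This is the capacity of $\Lambda$ for the random walk killed at rate $\lambda$. For one site $o$, its reciprocal is the $(o,o)$ entry of $(\lambda+L_G)^{-1}$, where $L_G$ is the graph Laplacian.

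Our first result is an upper bound. It is proved in Appendices~\ref{app:scores} and~\ref{app:balance}.

\begin{theorem}[upper bound]\label{thm:upper}
There is $T_0=T_0(\Delta,k,M)>0$ with the following property. Consider unadjusted HMC with $T\le T_0$, or unadjusted UL with any $\gamma>0$. There are $C,h_0>0$, depending only on $\Delta,k,M$ and on $T$ or $\gamma$, such that under Assumptions~\ref{as:local} and~\ref{as:force},
\begin{equation}
\cB(\Lambda)^2\le C\,\Cp_{h^4}(\Lambda)\qquad\text{for all nonempty }\Lambda\subset\sfS\text{ and }h\le h_0\,.
\end{equation}
\end{theorem}

For a single site, this cannot be improved on any graph. The proof is in Appendices~\ref{app:ratchet} and~\ref{app:machine}.

\begin{theorem}[lower bound]\label{thm:lower}
Let $k\ge6$ and $M>0$. Consider unadjusted HMC with any $T>0$, or unadjusted UL with any $\gamma>0$. There are $c,h_0>0$, depending only on $\Delta,k,M$ and on $T$ or $\gamma$, such that for every $G$, every site $o$ and every $h\le h_0$ there is a smooth potential on $\bR^d$ with the following properties.
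\begin{enumerate}
\item It has only site and edge terms, $|\nabla^jV_a|\le M$ for $j=1,\dots,4$, and $e^{-V}$ is integrable. The chain has a unique invariant law, and all moments of this law are finite.
\item For some coordinate $q_i$ of $o$ and some smooth function $\chi$ of the other coordinates of $o$ with $|\chi|\le1$,
\begin{equation}\label{eq:witness}
\cB(o)\ \ge\ \bE_{\pi_h}[\chi\,\partial_iV]\ \ge\ c\,\Cp_{h^4}(o)^{1/2}\,.
\end{equation}
\end{enumerate}
\end{theorem}

The observable $\chi\,\partial_iV$ is bounded and involves only $o$ and its neighbors. Its mean is zero under $\pi$, and is at most $\sup|\partial_i\tilde V|$ under any distribution proportional to $e^{-V-\tilde V}$. The bias in \eqref{eq:witness} is therefore not caused by sensitivity of the target to small changes of its forces.

Let $\cB^*(G,o,h)$ be the supremum of $\cB(o)$ over potentials on $\bR^d$ satisfying both assumptions. The next two corollaries are proved in Appendix~\ref{app:cor}.

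\begin{corollary}[the worst case]\label{cor:worst}
Let $k\ge6$, and let $T\le T_0$ in the case of HMC. For small $h$ we have $\cB^*(G,o,h)\asymp\Cp_{h^4}(o)^{1/2}$. In particular:
\begin{enumerate}
\item On the periodic lattice $G=(\bZ/L\bZ)^n$, with $\Delta=2n$ and uniformly in $L\ge3$,
\begin{equation}
\cB^*(G,o,h)\asymp
\begin{cases}
\min\{h^2\sqrt d,\ h\}\,,&n=1,\\
\min\{h^2\sqrt d,\ (\log(1/h))^{-1/2}\}\,,&n=2,\\
\min\{h^2\sqrt d,\ 1\}\,,&n\ge3.
\end{cases}
\end{equation}
\item Let $G_\infty$ be an infinite connected graph with degrees at most $\Delta$. The supremum of $\cB^*(G,o,h)$ over its finite connected subgraphs $G\ni o$ tends to zero with $h$ if and only if simple random walk on $G_\infty$ is recurrent.
\end{enumerate}
\end{corollary}

To pass from conditional laws to marginals, one needs only a static property of the target. For $\Lambda_0\subset\Lambda$, let $\osc(\Lambda_0,\Lambda)$ be the largest total variation distance between two conditional laws of $q_{\Lambda_0}$ under $\pi$, given two configurations outside $\Lambda$.

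\begin{corollary}[marginals]\label{cor:marg}
In the setting of Theorem~\ref{thm:upper}, let the configuration space be $\bT^d$. For $\Lambda_0\subset\Lambda$, the marginals on $\Lambda_0$ satisfy
\begin{equation}\label{eq:marg}
\|\pi_h^{\Lambda_0}-\pi^{\Lambda_0}\|_{\rm TV}\le\osc(\Lambda_0,\Lambda)+e^{C|\Lambda|}\,\Cp_{h^4}(\Lambda)^{1/2}\,.
\end{equation}
Suppose further that terms $V_a$ with the bounds of Assumption~\ref{as:local} are given on a recurrent graph $G_\infty$ with degrees at most $\Delta$, and that they have a unique infinite-volume Gibbs measure. Let $G_N$ be finite connected induced subgraphs increasing to $G_\infty$ and containing $\Lambda_0$. Let $\pi_N$ be the target formed from the terms inside $G_N$. Then
\[
\lim_{h\to0}\ \sup_N\ \|\pi_{N,h}^{\Lambda_0}-\pi_N^{\Lambda_0}\|_{\rm TV}=0\,.
\]
\end{corollary}

No rate of decay of correlations is required. The corollary thus covers, for instance, planar models at a critical point where the Gibbs measure is unique.

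These results concern invariant laws and say nothing about the time needed to reach them. The potentials of Theorem~\ref{thm:lower} depend on $G$, $o$ and $h$, and have widely separated length scales. They show that a guarantee in three dimensions needs a further hypothesis. They do not show that common three-dimensional models are badly sampled.

\subsection{Organization of this paper}
Section~\ref{sec:sketch} explains why a capacity appears. Sections~\ref{sec:scores} and~\ref{sec:balance} state the two estimates behind the upper bound. Section~\ref{sec:lower} constructs the extremal potentials, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\subsection{Notation}
Unless stated otherwise, $C$, $c$ and the constants implied by $\asymp$ depend only on $\Delta,k,M$ and on $T$ or $\gamma$. The duration of one iteration is $\tau$, so $\tau=T$ for HMC and $\tau=h$ for UL. We write $\sfg$ for a standard Gaussian law, $\Ent$ for differential entropy, and $\KL(\cdot|\cdot)$ and $I(\cdot|\cdot)$ for relative entropy and relative Fisher information. The norm $\|\cdot\|_s$ is the $L^s$ norm of a random variable. For $D\subset\sfS$, the set $\partial D$ consists of the sites outside $D$ with a neighbor in $D$.

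\section{Sketch of Techniques}\label{sec:sketch}

\subsection{The upper bound}
Let $\sigma_x$ measure how far site $x$ is from local equilibrium. The thermostat dissipates free energy at $x$ at a rate of order $\sigma_x^2$. The integrator supplies it at rate at most $h^2\sigma_x$, because the energy error has zero mean when the momenta are Gaussian. A bond whose force is of order one transmits it at rate at most $\sigma_x$. In a steady state we therefore expect
\[
\sum_{x\in D}\sigma_x^2\ \lesssim\ h^2\sum_{x\in D}\sigma_x+\sum_{x\in\partial D}\sigma_x\qquad\text{for every }D\subset\sfS\,.
\]
Averaging over the level sets of $\varphi^2$ and using the Cauchy--Schwarz inequality gives $\sum\varphi_x^2\sigma_x^2\lesssim\sum(\de\varphi)^2+h^4\sum\varphi_x^2$. This is the functional in \eqref{eq:cap}.

Two obstacles arise for the discrete kinetic schemes. The noise acts only on momenta, whereas $\cB$ concerns positions. Also, a direct estimate of the flux during a kick leaves an error of order $h$ per boundary site and unit time, whereas the capacity tolerates only $h^2$. Proposition~\ref{prop:coercive} and Lemma~\ref{lem:kick} remove these obstacles.

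\subsection{The lower bound}
To saturate the balance we build a machine. In an asymmetric periodic potential, the discretization error makes a particle drift at speed of order $h^2$, even against a load of that order. We place one such motor at every site. The motors drive a network of levers, whose gear ratios are chosen so that the power flows to $o$ along the electrical current associated with \eqref{eq:cap}. On a three-dimensional lattice with $d\approx h^{-4}$, the total power is of order one. One coordinate at $o$ is then dragged at a speed of order one, which cannot happen in local equilibrium.

\section{Bounds for Scores}\label{sec:scores}
In this section and the next we work in the setting of Theorem~\ref{thm:upper}, with the chain in stationarity. Put $m=1$ for UL. An iteration visits the \emph{grid states} $Z_j=(q_j,p_j)$, $0\le j\le m$, and the \emph{midpoint states} $Z_j^\pm$, $0\le j<m$, where
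\[
Z_j^-=\sfA_{h/2}\sfB_{h/2}Z_j\,,\qquad Z_j^+=\sfO_hZ_j^-\,,\qquad Z_{j+1}=\sfB_{h/2}\sfA_{h/2}Z_j^+\,.
\]
For HMC, $\eta=1$ and $p_0$ is freshly drawn. If a state $Z$ has density $\varrho$, its \emph{score} is
\[
S(Z)=(S^q,S^p)=\nabla(\log\varrho+H)(Z)\,.
\]
It vanishes in equilibrium. Let $u$ be the minimizer in \eqref{eq:cap} with $\lambda=h^4$, and set
\[
\varepsilon=\Cp_{h^4}(\Lambda)^{1/2}\,,\qquad \|Y\|_u^2=\sum_xu_x^2\,\bE|Y_x|^2\,,\qquad \sigma=\max_Z\|S(Z)\|_u\,,
\]
with the maximum over the states of one iteration. Since $\nabla\log(\pi_h/\pi)(q_0)=\bE[S^q(Z_0)\mid q_0]$ and $u=1$ on $\Lambda$, we have $\cB(\Lambda)\le\sigma$. The thermostat controls only the quantities
\[
\cD_x=\begin{cases}\|\bE[p_{m,x}\mid q_m]\|_2&\text{for HMC},\\ \|S^p_x(Z_0^+)\|_2&\text{for UL},\end{cases}
\qquad\qquad \cD^2=\sum_xu_x^2\,\cD_x^2\,.
\]

\begin{proposition}[momenta control positions]\label{prop:coercive}
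We have $\sigma<\infty$ and $\sigma\le C(\cD+\varepsilon)$.
\end{proposition}

This is a hypocoercive estimate in the spirit of \cite{VillaniH}. The integrator is symplectic, so scores are transported by the same Jacobians that propagate path differences in \cite{CCNW26}. We use them only over a short time, so they need not contract. The proof is in Appendix~\ref{app:scores}.

\section{A Local Entropy Balance}\label{sec:balance}
For a random pair $(q,p)$, let $\cF(q,p)=-\Ent(q,p)+\frac12\bE|p|^2$. Fix $D\subset\sfS$ and put $A=\sfS\setminus D$. We follow the conditional free energy
\[
\cG(Z)=\cF(Z)-\cF(Z_A)=-\Ent(Z_D\mid Z_A)+\tfrac12\bE|p_D|^2\,.
\]
Let $V^D=\sum_{a\cap D\ne\emptyset}V_a$. The exchange between $D$ and $A$ during a kick from a grid state $Z=(q,p)$ is described by
\[
K(t)=\cF\big(q_A,\ p_A-t\nabla_AV^D(q)\big)\,.
\]

\begin{lemma}[flux during a kick]\label{lem:kick}
Put $\sigma_x=\|S_x^p(Z)\|_2$. For $t>0$,
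\[
|K(\pm t)-K(0)|\le Ct\sum_{x\in\partial D}(\sigma_x+t)\,,\qquad |K(t)-K(-t)|\le Ct\sum_{x\in\partial D}\sigma_x\,.
\]
\end{lemma}

The second bound has no remainder, however large $\partial D$ is. Let $\bar\sigma_x$ be the average of $\|S_x^p(Z)\|_2$ over the $2m+1$ states $Z_j$ and $Z_j^-$.

\begin{proposition}[balance]\label{prop:balance}
For every $D\subset\sfS$,
\begin{equation}\label{eq:balance}
\sum_{x\in D}\cD_x^2\le Ch^2\sum_{x\in D\cup\partial D}\bar\sigma_x+C\sum_{x\in\partial D}(\bar\sigma_x+h^2)\,.
\end{equation}
\end{proposition}

Appendix~\ref{app:balance} proves both statements and combines them with Proposition~\ref{prop:coercive} to obtain Theorem~\ref{thm:upper}.

\section{Construction of Extremal Potentials}\label{sec:lower}

\subsection{A numerical ratchet}
Let $U$ be periodic on $\bR$ and let $F$ be a constant. The one-dimensional chain with force $F-U'$ is well defined modulo the period. Given an invariant law of that chain, its \emph{velocity} $v$ is the mean displacement in one iteration divided by $\tau$. Exact dynamics would give $v=0$ when $F=0$.

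\begin{proposition}[ratchet]\label{prop:ratchet}
Fix $T>0$ for HMC or $\gamma>0$ for UL. For each sufficiently small $f>0$ there are an odd smooth periodic $U$, with $|U^{(j)}|\le f$ for $j=1,\dots,4$, and constants $c_0,h_0>0$ such that every invariant law satisfies
\[
v\ge c_0h^2\qquad\text{whenever }h\le h_0\text{ and }-c_0h^2\le F\le4f\,.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ratchet}. Since $-U(q)=U(-q)$, changing the sign of $U$ reverses the motor.

\subsection{Gears}
Now take $\Lambda=\{o\}$, and define $u$ and $\varepsilon$ as before. Set $j_e=|\de u|$ and
\[
g_x^2=\tfrac12\sum_{e\ni x}j_e^2+h^4u_x^2+\varepsilon^2\mathbf 1_{x=o}\,,\qquad
|\zeta|_*=\sum_ej_e|\de\zeta|+h^4\sum_xu_x|\zeta_x|\,.
\]

\begin{lemma}\label{lem:gears}
Every $\zeta:\sfS\to\bR$ satisfies $\sum_xg_x^2|\zeta_x|\le3|\zeta|_*$.
\end{lemma}

The lemma says that bounded forces can overcome the friction of levers moving at speeds proportional to $g_x$.

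\subsection{The potential}
Give each real coordinate $q_i$ a gear $\ell_i>0$ and a slow variable $Q_i=\delta q_i/\ell_i$, where $\delta$ will tend to zero. We name the slow variables as follows.
\begin{itemize}
\item Each site $x$ has a \emph{lever} $z_x$ with gear $g_x$ and a \emph{motor} $y_x$ with gear $h^2u_x$.
\item The site $o$ also has a \emph{clock} $\Theta\in\bR^2$ and a \emph{guide} $\Xi\in\bR^2$, all with gear $\ell_*\le h^2$.
\item The remaining coordinates are idle and have gear $1$.
\end{itemize}
The motors and the two guide coordinates are \emph{ratchets}. Each ratchet has a target $Q_i^*$. Choose a spanning tree rooted at $o$, write $\Theta^\perp=(-\Theta_2,\Theta_1)$, and set
\[
\Xi^*=\Theta+\Theta^\perp\,,\qquad y_o^*=\Theta_1\,,\qquad y_x^*=y_{\mathrm{parent}(x)}\quad(x\ne o)\,.
\]

Fix four smooth functions on $\bR$ whose derivatives of all positive orders are bounded.
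\begin{itemize}
\item The switch $\sw$ has $|\sw|\le1$ and $\sw(s)=\operatorname{sign}s$ for $|s|\ge1$.
\item The wall $\omega$ is odd and nondecreasing, vanishes on $[-3,3]$, and equals $1$ on $[4,\infty)$.
\item The profile $N$ has $|N'|\le1$, with $N'=-1$ on $(-\infty,\frac12]$ and $N'=1$ on $[1,\infty)$.
\item The spring $\Sigma$ has $|\Sigma'|\le\frac12$ and $\Sigma'(s)=s/4$ for $|s|\le\frac32$.
\end{itemize}
For a tolerance $r\in(0,\frac12)$, let $\rho(s)=\sqrt{s^2+r^2}$. With $f$ and $U$ from Proposition~\ref{prop:ratchet}, define
\begin{equation}\label{eq:V}
V(q)=\frac{W_\delta(Q)}\delta+\sum_{i\ \mathrm{ratchet}}\sw\Big(\frac{Q_i^*-Q_i}r\Big)U(q_i)+3f\sum_i\int_0^{q_i}\omega\Big(\frac{\delta s}{\ell_i}\Big){\rm d}s\,,
\end{equation}
where
\begin{align*}
W_\delta&=\kappa^2\ell_*^2\Big[N\Big(\sqrt{|\Theta|^2+\delta^2/\ell_*^2}\Big)+\Sigma(\Xi_1-\Theta_1)+\Sigma(\Xi_2-\Theta_2)\Big]\\
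&\quad+\kappa\Big[\sum_ej_e\,\rho(\de z)+h^4\sum_xu_x\,\rho(z_x-y_x)\Big]\,.
\end{align*}
The guide pulls the clock around the origin, the motors copy $\Theta_1$, and the levers follow the motors.

The mobility of a free coordinate is $\mu=T/2$ for HMC and $\mu=\frac{h(1+\eta)}{2(1-\eta)}$ for UL. The latter is at most $2/\gamma$ when $\gamma h\le1$. We can therefore fix $\kappa>0$, independently of $G$ and $h$, with
\begin{equation}\label{eq:kappa}
\kappa\le\min\{c_0,\tfrac1{12}\}\,,\qquad \kappa(\sqrt{2\Delta}+2)\le f/2\,,\qquad 3\mu\kappa^2<c_0\,.
\end{equation}
Let $F_i(Q)=-\partial_iW_0(Q)/\ell_i-3f\omega(Q_i)$ be the slowly varying part of the force on $q_i$.

\begin{proposition}[slow dynamics]\label{prop:slow}
Take $f$ small in terms of $k,M$ and $T$ or $\gamma$. Given $h\le h_0$, take $\ell_*$ small enough. Then for each $r$ and all small $\delta$, the potential \eqref{eq:V} has property (1) of Theorem~\ref{thm:lower}. Along a sequence $\delta\to0$, the stationary law of $Q$ converges to a law $\nu$ carried by $[-4,4]^d\cap\{|\Theta|\ge\frac12\}$. There is a $\nu$-integrable vector field $b$ such that
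\begin{equation}\label{eq:div}
\bE_\nu[\nabla\psi\cdot b]=0\qquad\text{for every smooth }\psi\,,
\end{equation}
and the following hold $\nu$-almost surely.
\begin{enumerate}
\item If $i$ is not a ratchet, then $b_i=\mu F_i/\ell_i$.
\item If $i$ is a ratchet, then $b_i\ge c_0$ when $Q_i\le\min\{Q_i^*-r,3\}$, and $b_i\le-c_0$ when $Q_i\ge\max\{Q_i^*+r,-3\}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:machine} proves Lemma~\ref{lem:gears} and Proposition~\ref{prop:slow}. It then obtains Theorem~\ref{thm:lower} by choosing test functions in \eqref{eq:div}.

\section{Conclusions and Discussions}\label{sec:concl}
For smooth local potentials with forces of bounded size and at least six coordinates per site, the worst-case conditional bias of short-trajectory HMC and of BAOAB is the square root of a capacity, up to constants. On recurrent graphs, a step size independent of the system size keeps any prescribed site close to local equilibrium, with no assumption on mixing. On transient graphs, the errors made at many sites can be collected and delivered to one.

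Several questions remain. Our constants are not uniform as $\gamma\to0$ or $\gamma\to\infty$, so we do not cover the Leimkuhler--Matthews limit treated in \cite{CCNW26}. The lower bound uses unbounded coordinates, and we have not proved it on a torus of fixed size. Finally, it would be useful to find a checkable condition, weaker than rapid mixing, that rules out the focusing of errors in three-dimensional molecular models.

\appendix

\section{Proofs of the Score Bounds}\label{app:scores}
We take $T_0\le1$, $h\le1$ and $\gamma h\le1$. For HMC, the constants in the two lemmas below do not depend on $T$.

The minimizer $u$ satisfies $0<u\le1$, and $(\deg x+h^4)u_x=\sum_{y\sim x}u_y$ outside $\Lambda$. Hence
\begin{equation}\label{eq:harnack}
u_y\le(\Delta+1)u_x\qquad\text{whenever }x\sim y\,.
\end{equation}
Call a matrix \emph{local} if it couples only sites within a fixed graph distance. By \eqref{eq:harnack}, a random local matrix with entries bounded by one has norm at most $C$ for $\|\cdot\|_u$. Also $h^2(\sum_xu_x^2)^{1/2}\le\varepsilon$.

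\begin{lemma}\label{lem:reg}
Every grid and midpoint state $(q,p)$ has finite Fisher information and finite second moments, and satisfies $\|p_x\|_6+\|\nabla V_a(q)\|_6\le C$ for all $x$ and $a$.
\end{lemma}

\begin{proof}
The quantity $\max_x\|p_x\|_6+\max_a\|\nabla V_a(q)\|_6$ grows by a factor at most $1+Ch$ under $\sfA_{h/2}$ or $\sfB_{h/2}$. This gives the moment bound for HMC. For UL, unroll the momentum recursion of the two-sided stationary chain. At $Z^\pm_0$, the momentum $p_x$ is a standard Gaussian plus a weighted sum of forces at past grid positions. The total weight is at most $h/(1-\eta)\le2/\gamma$, so Assumption~\ref{as:force} gives the bound.

The operator norm of $\nabla^2V$ is at most $C$. For HMC, the map $p_0\mapsto q_m$ therefore has Jacobian $T(I+O(T^2))$. For UL, condition on a state $Z^-$ and consider the map from the next two Gaussian inputs to the state after the second $\sfO_h$. Its Jacobian is block triangular, with diagonal blocks $h\sqrt{1-\eta^2}\,(I-\frac{h^2}4\nabla^2V)$ and $\sqrt{1-\eta^2}\,I$. For small $T_0$ and $h_0$, both maps are diffeomorphisms. Their inverse Jacobians and second derivatives are bounded uniformly in the conditioning. Thus the image of the Gaussian has uniformly bounded Fisher information, by a constant that may depend on $d$ and $h$. Mixing and projecting to the torus do not increase Fisher information. The shears $\sfA,\sfB$ and the thermostat keep it finite.
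\end{proof}

In particular, all entropies used below are finite.

\begin{lemma}\label{lem:transport}
Let $Z'=\Phi(Z)$ be two states of the chain, with scores $S$ and $S'$. If $\Phi$ is $\sfB_{h/2}\sfA_h\sfB_{h/2}$ or $\sfA_{h/2}\sfB_h\sfA_{h/2}$, then
\begin{align}
\|S'^q-S^q\|_u&\le Ch(\|S\|_u+\varepsilon)\,,\label{eq:T1}\\
\|S'^p-S^p+hS^q\|_u&\le Ch^2\|S\|_u+Ch\varepsilon\,.\label{eq:T2}
\end{align}
If $\Phi$ is $\sfA_{h/2}\sfB_{h/2}$ or $\sfB_{h/2}\sfA_{h/2}$, then $\|S'\|_u\le C(\|S\|_u+\varepsilon)$.
\end{lemma}

\begin{proof}
Let $E=H\circ\Phi-H$. Since $\Phi$ preserves volume,
\[
S'=(\nabla\Phi)^{-\top}(S+\nabla E)\,.
\]
The inverse transposed Jacobians of $\sfA_t$ and $\sfB_t$ are $\left(\begin{smallmatrix}I&0\\-tI&I\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}I&t\nabla^2V\\0&I\end{smallmatrix}\right)$. For a full step their product is $\left(\begin{smallmatrix}I&O(h)\\-hI&I\end{smallmatrix}\right)+O(h^2)$, with local errors.

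For the leap-frog step, put $\bar p=p-\frac h2\nabla V(q)$. The error formula for the trapezoidal rule gives
\begin{equation}\label{eq:EBAB}
E=h^3\int_0^1\Big(-\frac{s(1-s)}2\nabla^3V[\bar p,\bar p,\bar p]+\frac14\nabla^2V[\nabla V,\bar p]\Big)(q+sh\bar p)\,{\rm d}s\,.
\end{equation}
For the other full step, put $(\hat q,\hat p)=\sfB_{h/2}\sfA_{h/2}Z$ and $\check q=\hat q-\frac{h^2}4\nabla V(\hat q)$. Then
\begin{equation}\label{eq:EABA}
E=\Big[V(\check q+\tfrac h2\hat p)-V(\check q-\tfrac h2\hat p)-h\hat p\cdot\nabla V(\check q)\Big]+h\hat p\cdot\big(\nabla V(\check q)-\nabla V(\hat q)\big)\,.
\end{equation}
By Taylor's formula, this too is $h^3$ times averages of terms $\nabla^3V[\hat p,\hat p,\hat p]$ and $\nabla^2V[\nabla V,\hat p]$. In both cases, the gradient of $E$ at site $x$ is bounded by $Ch^3$ times a cubic polynomial in the nearby momenta and forces. Lemma~\ref{lem:reg} gives $\|\nabla E\|_u\le Ch\varepsilon$. This proves \eqref{eq:T1} and \eqref{eq:T2}.

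For $\sfA_{h/2}\sfB_{h/2}$ we have
\[
E=V(q+\tfrac h2\bar p)-V(q)-\tfrac h2\bar p\cdot\nabla V(q)-\tfrac{h^2}8|\nabla V(q)|^2\,,
\]
so $\|\nabla E\|_u\le C\varepsilon$. The remaining half step is the time reversal of this one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coercive}]
Finiteness follows from Lemma~\ref{lem:reg}.

\noindent\textbf{HMC.} Here $S^p(Z_0)=0$. Let $s=\|S^q(Z_0)\|_u$. Lemma~\ref{lem:transport} and Gr\"onwall's inequality give $\sigma\le C(s+\varepsilon)$. Summing \eqref{eq:T1} and \eqref{eq:T2} over the trajectory gives
\[
\|S^p(Z_m)+TS^q(Z_m)\|_u\le CT^2s+CT\varepsilon\,,
\]
with $C$ independent of $T$. Now condition on $q_m$. We have $\bE[S^p(Z_m)\mid q_m]=\bE[p_m\mid q_m]$. We also have $\bE[S^q(Z_m)\mid q_m]=\nabla\log(\pi_h/\pi)(q_m)$, which has norm $s$ by stationarity. Hence $Ts\le\cD+CT^2s+CT\varepsilon$. Choose $T_0$ so that $CT_0\le\frac12$.

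\noindent\textbf{UL.} The transition operator of $\sfO_h$ is self-adjoint for $\sfg$. It commutes with $\nabla_q$, and with $\nabla_p$ up to a factor $\eta$. Therefore
\begin{equation}\label{eq:Oscore}
S^q(Z^+)=\bE[S^q(Z^-)\mid Z^+]\,,\qquad S^p(Z^+)=\eta\,\bE[S^p(Z^-)\mid Z^+]\,.
\end{equation}
Let $s=\|S(Z^+_0)\|_u$. Again $\sigma\le C(s+\varepsilon)$. Follow the stationary chain through the states $Z_0^+,\dots,Z_n^+$, with $nh\le1$, and put $\hat S_j=\bE[S(Z_j^+)\mid Z_n^+]$. The Markov property, \eqref{eq:Oscore} and Lemma~\ref{lem:transport} give
\[
\|\hat S^q_{j+1}-\hat S^q_j\|_u\le Ch(s+\varepsilon)\,,\qquad
\|\eta^{-1}\hat S^p_{j+1}-\hat S^p_j+h\hat S^q_j\|_u\le Ch^2s+Ch\varepsilon\,.
\]
Sum over $j<n$ and use $\|\hat S_j^p\|_u\le\cD$ to obtain
\[
nh\,\|\hat S_n^q\|_u\le\big(2+n(\eta^{-1}-1)\big)\cD+C(nh)^2s+C\varepsilon\,.
\]
Since $s\le\|\hat S_n^q\|_u+\cD$, it suffices to choose $n$ with $\frac14\le Cnh\le\frac12$.
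\end{proof}

\section{Proofs of the Entropy Balance and the Upper Bound}\label{app:balance}
We use three standard inequalities for laws with finite second moments:
\begin{gather}
W_2^2(\nu,\sfg)\le2\KL(\nu|\sfg)\le I(\nu|\sfg)\,,\label{eq:tal}\\
\KL(\nu|\sfg)-\KL(\nu'|\sfg)\le W_2(\nu,\nu')\,I(\nu|\sfg)^{1/2}\,.\label{eq:hwi}
\end{gather}
These are the Talagrand, log-Sobolev and HWI inequalities; see \cite{OV} and \cite[Corollary~20.13]{Villani}. We also use that $I(\cdot|\sfg)$ is convex and that $W_2^2$ is jointly convex.

\begin{proof}[Proof of Lemma~\ref{lem:kick}]
For $x\in A$, put $F_x=\nabla_xV^D(q)$. This vanishes unless $x\in\partial D$, and $\|F_x\|_2\le C$. Give each site its own parameter $t_x$, and change these parameters one at a time.

When site $x$ is changed, let $Y$ consist of $q_A$ and the shifted momenta at the other sites of $A$. It is a function of $Y'=(q,(p_y)_{y\ne x})$, and so is $F_x$. Let $\nu_s$ be the conditional law of $p_x-sF_x$ given $Y$. By the chain rule for entropy, the free energy depends on $t_x=s$ only through $\bE\KL(\nu_s|\sfg)$. Conditioning on $Y'$ and using convexity, we find for $|s|,|s'|\le t$ that
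\[
\big(\bE I(\nu_s|\sfg)\big)^{1/2}\le\|S_x^p-sF_x\|_2\le\sigma_x+Ct\,,\qquad
\big(\bE W_2^2(\nu_s,\nu_{s'})\big)^{1/2}\le Ct\,.
\]
By \eqref{eq:hwi}, the change at $x$ is at most $Ct(\sigma_x+Ct)$. This proves the first bound.

For the second bound, reflect $\nu_{-t}$ through the origin. The result $\check\nu$ is the conditional law of $-p_x-tF_x$. It has the same relative entropy and Fisher information as $\nu_{-t}$. Given $Y'$, the laws of $p_x$ and $-p_x$ are at the same distance from $\sfg$, and the shift $tF_x$ is constant. So \eqref{eq:tal} gives $(\bE W_2^2(\nu_t,\check\nu))^{1/2}\le2\sigma_x$. Applying \eqref{eq:hwi} again, the change from $-t$ to $t$ is at most
\[
\min\{Ct,2\sigma_x\}\,(\sigma_x+Ct)\le C't\sigma_x\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
The changes of $\cG$ over one iteration add up to zero. Put $t=h/2$.

\noindent\textbf{Thermostat.} Apply the noise first on $A$ and then on $D$. The first stage processes $Z_A$ with independent randomness. It cannot decrease $\Ent(Z_D\mid Z_A)$, so it cannot increase $\cG$. In the second stage, $\cG$ falls by the drop in the relative entropy of $p_D$ with respect to $\sfg$, conditionally on the other variables.

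For HMC this drop is $\bE\KL(\mathrm{law}(p_{m,D}\mid q_m)|\sfg)$, which is at least $\frac12\sum_{x\in D}\cD_x^2$ by \eqref{eq:tal}. For UL it is the integral of the relative Fisher information along the Ornstein--Uhlenbeck flow, over a time $\gamma h$. The integrand is nonincreasing, so the drop is at least $\gamma h\sum_{x\in D}\cD_x^2$. In both cases the thermostat lowers $\cG$ by at least $c\tau\sum_{x\in D}\cD_x^2$.

\noindent\textbf{Drifts and kicks.} A drift preserves volume, both on the whole space and on the variables $Z_A$, and it fixes the momenta. So it leaves $\cG$ unchanged. The kick generated by $V-V^D$ is a volume-preserving map of $Z_A$. Expanding the kinetic energies, we find for a grid state $Z$ that
\[
\cG(\sfB_sZ)=\cF(Z)-K(s)-s\,\bE[p\cdot\nabla V^D(q)]+s^2\,\bE R(q)\,,
\]
where $R$ is a fixed quadratic expression in the forces.

Each step takes $s$ from $0$ to $t$ at $Z_j$, and from $-t$ to $0$ at $Z_{j+1}$. The terms with $R$ telescope and cancel, since $q_0$ and $q_m$ have the same law. The terms with $K$ combine into differences $K(t)-K(-t)$, except for the first and last half kicks of an HMC trajectory. For UL there is no exception, because $Z_0$ and $Z_1$ have the same law. Lemma~\ref{lem:kick} now gives
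\begin{equation}\label{eq:prebalance}
c\tau\sum_{x\in D}\cD_x^2\le-\sum_{a\cap D\ne\emptyset}\mathcal W_a+C\tau\sum_{x\in\partial D}(\bar\sigma_x+h^2)\,,
\end{equation}
where
\[
\mathcal W_a=t\sum_{j<m}\bE\big[p_j\cdot\nabla V_a(q_j)+p_{j+1}\cdot\nabla V_a(q_{j+1})\big]\,.
\]

\noindent\textbf{Work done by the integrator.} Write $Z_j^\pm=(\bar q,p^\pm)$. Then
\[
q_j=\bar q-tp^-,\quad q_{j+1}=\bar q+tp^+,\quad p_j=p^-+t\nabla V(q_j),\quad p_{j+1}=p^+-t\nabla V(q_{j+1})\,.
\]
Define
\begin{align*}
\psi_a(q,p)&=V_a(q+tp)-V_a(q)-tp\cdot\nabla V_a(q+tp)\,,\\
e_a(q,p)&=\bE_\xi\,\psi_a\big(q,\eta p+\sqrt{1-\eta^2}\,\xi\big)-\psi_a(q,-p)\,.
\end{align*}
On substitution, the terms $t^2\nabla V\cdot\nabla V_a$ telescope, and we get
\begin{equation}\label{eq:work}
\mathcal W_a=\bE[V_a(q_m)-V_a(q_0)]-\sum_{j<m}\bE\,e_a(Z_j^-)\,.
\end{equation}
The first term vanishes by stationarity.

For each $q$, the function $e_a(q,\cdot)$ has mean zero under $\sfg$. Moreover $\nabla_p\psi_a=-t^2\nabla^2V_a(q+tp)\,p$ and $1-\eta^2\le Ch$. The terms of order $t^2$ in $\nabla_pe_a$ therefore cancel up to this factor, and
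\[
|\nabla_pe_a|\le Ch^3(1+|p_a|^2)\,.
\]
Couple $p_a^-$ optimally with a standard Gaussian, conditionally on $\bar q$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:reg} and \eqref{eq:tal} give
\begin{equation}\label{eq:ea}
|\bE\,e_a(Z_j^-)|\le Ch^3\sum_{x\in a}\|S_x^p(Z_j^-)\|_2\,.
\end{equation}
A clique that meets $D$ lies in $D\cup\partial D$. Inserting \eqref{eq:work} and \eqref{eq:ea} in \eqref{eq:prebalance} proves \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply \eqref{eq:balance} to $D_s=\{x:u_x^2>s\}$ and integrate over $s\in(0,1)$. The set of $s$ with $x\in D_s$ has measure $u_x^2$. By \eqref{eq:harnack}, the set with $x\in D_s\cup\partial D_s$ has measure at most $Cu_x^2$. The set with $x\in\partial D_s$ has measure at most $Cu_x\sum_{e\ni x}|\de u|$. Since $\sum_xu_x^2\bar\sigma_x^2\le\sigma^2$, the Cauchy--Schwarz inequality gives
\[
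\cD^2\le C\varepsilon(\sigma+\varepsilon)\,.
\]
Proposition~\ref{prop:coercive} turns this into $\sigma^2\le C\varepsilon(\sigma+\varepsilon)$. Hence $\cB(\Lambda)\le\sigma\le C\varepsilon$.
\end{proof}

\section{Analysis of the Ratchet}\label{app:ratchet}
\begin{proof}[Proof of Proposition~\ref{prop:ratchet}]
The substitution $q\mapsto sq$ turns the chain for $U(s\,\cdot)$ with parameters $(h,T,\gamma,F)$ into the chain for $U$ with parameters $(sh,sT,\gamma/s,F/s)$. It preserves $v$. Taking $s=f/3$, it suffices to treat
\[
U=\pm(\sin q+\sin2q)\,,\qquad -c_0h^2\le F\le12\,,
\]
for all small $T$ in the case of HMC and all large $\gamma$ in the case of UL. We start with the plus sign. Let $\pi\propto e^{-U}$ on the circle, and write $\langle\cdot\rangle$ for the mean under $\pi\otimes\sfg$.

\noindent\textbf{Step 1: large forces.} Apply Appendices~\ref{app:scores} and~\ref{app:balance} to a single site with $V=U-Fq$ and $|F|\le12$. Here $\varepsilon=h^2$ and there is no boundary. The arguments use only the periodic function $V'$, with one exception: the first term of \eqref{eq:work} now equals $-F\tau v$. Thus $c\cD^2\le Fv+Ch^2\sigma$, and Proposition~\ref{prop:coercive} gives $c\sigma^2\le Fv+Ch^4$. Integration by parts on the circle gives
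\[
\bE_{\pi_h}\big[e^U\big((\log\pi_h)'+U'-F\big)\big]=-F\,\bE_{\pi_h}e^U\,,
\]
so $\sigma\ge c|F|$. Hence there is a constant $K_0$ such that
\begin{equation}\label{eq:second}
v\ge cF\qquad\text{for }K_0h^2\le F\le12\,.
\end{equation}

\noindent\textbf{Step 2: a harmonic coordinate.} Let $\cL=p\,\partial_q-U'\partial_p$. Put $\partial={\rm d}/{\rm d}q$, $\bp=\partial-U'$ and $w=e^U$. Then $\bp(gw)=g'w$ for any function $g$ of $q$. For the monic Hermite polynomials $\He_n(p)$,
\begin{equation}\label{eq:ladder}
\cL(g\He_n)=(\partial g)\He_{n+1}+n(\bp g)\He_{n-1}\,.
\end{equation}
The measure $w\pi$ is uniform, and $U'(U'')^2$ has average $3/2$ over a period. Therefore
\begin{equation}\label{eq:J}
\langle U''\,\partial w\rangle=0\,,\qquad J\coloneqq\langle U''\,\bp\partial^2w\rangle=2\,\langle U'(U'')^2w\rangle>0\,.
\end{equation}
We construct a smooth function $\phi$ that is harmonic for the exact dynamics, with $\phi-\beta q$ periodic for some $\beta>0$.

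\emph{UL.} The generator is $\cL_\gamma=\cL-\gamma\mathcal N$, where $\mathcal N=p\,\partial_p-\partial_p^2$. Let $\tilde\phi=\sum_{n=0}^4\phi_n\He_n$, with
\[
\phi_1=w,\quad \phi_2=\frac{\partial w}{2\gamma}+\frac{\bp\partial^2w}{4\gamma^3},\quad \phi_3=\frac{\partial^2w}{6\gamma^2},\quad \phi_4=\frac{\partial^3w}{24\gamma^3},\quad \partial\phi_0=\gamma w-2\bp\phi_2\,.
\]
By \eqref{eq:ladder}, $\cL_\gamma\tilde\phi$ contains only $\He_3$ and $\He_5$, with periodic coefficients of size $O(\gamma^{-3})$.

We use \cite[Theorem~2.2]{LMS}: for a smooth potential on a torus, $\cL_\gamma^{-1}$ preserves the space of smooth mean-zero functions that, with all their derivatives, grow at most polynomially in $p$. Solve $\cL_\gamma e=-\cL_\gamma\tilde\phi$ in this space and put $\phi=\tilde\phi+e$. We have $\gamma\langle(\partial_pe)^2\rangle=\langle e\,\cL_\gamma\tilde\phi\rangle$. The Gaussian Poincar\'e inequality in $p$ then gives $\langle(\partial_pe)^2\rangle^{1/2}=O(\gamma^{-4})$. Since $\langle(p^2-1)U''e\rangle=\langle pU''\partial_pe\rangle$, we obtain
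\begin{equation}\label{eq:IUL}
\mathcal I\coloneqq\langle(p^2-1)U''\phi\rangle=\frac J{2\gamma^3}+O(\gamma^{-4})\,.
\end{equation}

\emph{HMC.} Let $q_T$ be the position after exact Hamiltonian flow from $(q,p)$, and let $Pg(q)=\bE_p\,g(q_T)$. By \eqref{eq:ladder}, $\bE_p\cL^{2j}g=\bp N_j\partial g$ for differential operators $N_j$ with periodic coefficients, where $N_1=I$ and $N_2=\partial\bp+2\bp\partial$. Choose periodic $w_1,w_2$ recursively so that $\partial\tilde\phi=w+T^2w_1+T^4w_2$ satisfies
\[
\sum_{j=1}^3\frac{T^{2j}}{(2j)!}N_j\partial\tilde\phi=\frac{T^2}2w+O(T^8)\,.
\]
In particular $w_1=-\frac16\bp\partial w$. Since $\bp w=0$, Taylor's formula gives $P\tilde\phi-\tilde\phi=O(T^8)$. This function is periodic, and it has mean zero by reversibility.

For small $T$, the operator $P$ has a smooth positive kernel, which is at least $c/T$ when $|q'-q|\le T$. Comparing its Dirichlet form with that of a uniform step and using Fourier series, we see that its spectral gap is at least $cT^2$. So there is a smooth periodic $e$, of size $O(T^6)$ in $L^2(\pi)$, such that $\phi=\tilde\phi+e$ satisfies $P\phi=\phi$.

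By \eqref{eq:ladder}, the coefficient of $\He_2$ in $\tilde\phi(q_T)$ is, up to $O(T^6)$,
\[
\frac{T^2}2\partial^2\tilde\phi+\frac{T^4}{24}\big(\partial^2\bp\partial+2\partial\bp\partial^2+3\bp\partial^3\big)\tilde\phi
=\frac{T^2}2\partial w+\frac{T^4}8\bp\partial^2w+O(T^6)\,.
\]
With \eqref{eq:J} this gives
\begin{equation}\label{eq:IHMC}
\mathcal I\coloneqq\big\langle(p^2-1)U''(q)\,\big(\phi(q_T)-\phi(q)\big)\big\rangle=\frac{JT^4}4+O(T^6)\,.
\end{equation}

Fix $\gamma$ large or $T$ small. Then $\mathcal I\ne0$ and $\beta>0$.

\noindent\textbf{Step 3: small forces.} Let $|F|\le Kh^2$ for a fixed $K$. From now on, remainders may carry a polynomial weight in $p$. This is harmless, since the forces are bounded and so the stationary momenta have uniformly Gaussian tails.

Let $P_{h,F}$ be the transition operator. For UL, we start the iteration in the middle of the thermostat. It then reads $\sfO_{h/2}\Phi\sfO_{h/2}$ with $\Phi=\sfA_{h/2}\sfB_h\sfA_{h/2}$, and $v$ is unchanged. For HMC, let $\Phi$ be the composition of the $m$ leap-frog steps. Both schemes have second order and $\phi$ is harmonic, so
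\[
\tau^{-1}(P_{h,F}\phi-\phi)=h^2R_1+FR_2+O(h^3)
\]
for continuous periodic functions $R_1,R_2$ of polynomial growth. For HMC this follows from the expansion of the global error of the leap-frog scheme \cite{HLW}. For UL it follows from Taylor's formula, because the terms of order $h$ and $h^2$ in $P_{h,F}$ agree with those of $\exp(h(\cL_\gamma+F\partial_p))$.

The stationary mean of the left side is $\beta v$. As $h\to0$, the invariant laws converge to equilibrium. For HMC this holds because any limit is invariant for the positive kernel $P$. For UL it holds because any limit annihilates the range of $\cL_\gamma$ described in Step~2. Hence, uniformly over $|F|\le Kh^2$ and over invariant laws,
\begin{equation}\label{eq:vexp}
\beta v=h^2\langle R_1\rangle+F\langle R_2\rangle+o(h^2)\,.
\end{equation}
Comparing with \eqref{eq:second} at $F=Kh^2$ for large $K$ shows that $\langle R_2\rangle\ge0$.

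\noindent\textbf{Step 4: the leading coefficient.} Take $F=0$ and $E=H\circ\Phi-H$. Note that $|E|\le C(1+|p|)$. By \eqref{eq:EBAB} and \eqref{eq:EABA}, the energy error of one step is $-h^3\cL H_2+O(h^4)$, where
\[
H_2=\tfrac1{12}p^2U''-\tfrac1{24}(U')^2\quad\text{(HMC)}\,,\qquad H_2=-\tfrac1{24}p^2U''+\tfrac1{12}(U')^2\quad\text{(UL)}\,.
\]
The map $\Phi$ followed by a momentum flip is a volume-preserving involution. Any function $Y$ that is odd under it satisfies
\begin{equation}\label{eq:odd}
\langle Y\rangle=\tfrac12\langle Y(1-e^{-E})\rangle\,.
\end{equation}

For HMC, take $Y=\phi(q_m)-\phi(q_0)$. Here $E=-h^2(H_2(q_T,p_T)-H_2(q,p))+O(h^3)$. By \eqref{eq:odd} and reversibility of the exact flow,
\[
T\langle R_1\rangle=\big\langle H_2(q,p)\,\big(\phi(q_T)-\phi(q)\big)\big\rangle=\mathcal I/12\,.
\]
The last equality holds because $P\phi=\phi$, so functions of $q$ alone contribute nothing.

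For UL, let $\phi_h=\phi+O(h)$ be the average of $\phi$ over $\sfO_{h/2}$, and put $\chi_h=\phi_h-\beta q$. The thermostat preserves equilibrium, so $\langle P_{h,0}\phi-\phi\rangle=\langle\phi_h\circ\Phi-\phi_h\rangle$. The linear part $\beta q$ contributes $O(h^4)$ by \eqref{eq:odd}. By a change of variables, the periodic part contributes
\[
\langle(\chi_h\circ\Phi)(1-e^{-E})\rangle=-h^3\langle\chi_h\,\cL H_2\rangle+O(h^4)=h^3\langle H_2\,\cL\phi\rangle+O(h^4)\,.
\]
Here we used that $\cL$ is antisymmetric and that $H_2$ is even in $p$. Since $\cL\phi=\gamma\mathcal N\phi$, we get $\langle R_1\rangle=-\gamma\mathcal I/12$.

In both cases $\langle R_1\rangle\ne0$. Replacing $U$ by $-U$ reflects the dynamics, so we may choose the sign to make $\langle R_1\rangle>0$. Then \eqref{eq:vexp} proves the claim on $[-c_0h^2,K_0h^2]$ for small $c_0$, and \eqref{eq:second} proves it on $[K_0h^2,12]$.
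\end{proof}

\section{Proof of the Lower Bound}\label{app:machine}
\begin{proof}[Proof of Lemma~\ref{lem:gears}]
We may assume $\zeta\ge0$. The Euler--Lagrange equation for \eqref{eq:cap} states that, for every $\varphi$,
\[
\sum_e\de u\,\de\varphi+h^4\sum_xu_x\varphi_x=\varepsilon^2\varphi_o\,.
\]
Taking $\varphi=\zeta$ gives $\varepsilon^2\zeta_o\le|\zeta|_*$. Next take $\varphi=u\zeta$. We have $\de(u\zeta)=\bar\zeta_e\,\de u+\bar u_e\,\de\zeta$, where a bar denotes the average over the two endpoints. Since $u\le1$,
\[
\sum_ej_e^2\,\bar\zeta_e+h^4\sum_xu_x^2\zeta_x\le\varepsilon^2\zeta_o+\sum_ej_e|\de\zeta|\le2|\zeta|_*\,.
\]
Add the two bounds.
\end{proof}

In the rest of this appendix, the constants in $O(\delta)$ may depend on every parameter except $\delta$. Those in $O(r)$ may depend on every parameter except $r$ and $\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
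\noindent\textbf{Derivative bounds.} The force that $W_\delta/\delta$ exerts on $q_i$ is $-\partial_iW_\delta/\ell_i$. Its size is at most $\kappa(\sqrt{2\Delta}+1)$ on a lever, at most $\kappa h^2$ on a ratchet, and at most $2\kappa^2\ell_*$ on the clock. The higher derivatives of $W_\delta/\delta$ in $q$ are $O(\delta)$, except that the term with $N$ contributes at most $C\kappa^2\ell_*+O(\delta)$. The derivatives of the switches and of the wall forces are $O(\delta)$. So the site and edge terms of \eqref{eq:V} have derivatives of orders $1$ to $4$ bounded by $C_kf+O(\delta)$, where $C_k$ depends only on $k$. This is at most $M$ for small $f$ and $\delta$.

Apart from the wall, the force on any coordinate is at most $2f$. The total force is therefore at most $5f$. When $|Q_i|\ge4$, it points inward and has size at least $f$. In particular $e^{-V}$ is integrable.

\noindent\textbf{The invariant law.} Put $X=q$ for HMC and $X=q+\mu p$ for UL, and let $\alpha=\tau\mu$. A direct computation shows that one iteration has the form
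\begin{equation}\label{eq:X}
X'=X+\alpha\bar F+\sqrt{2\alpha}\,\xi\,.
\end{equation}
Here $\xi$ is the Gaussian input of that iteration, and $\bar F$ is a convex combination of the forces $-\nabla V$ at the grid positions visited.

Consider one coordinate, or the two clock coordinates together. Let $\Gamma$ be the largest distance between $X$ and the positions visited during the iteration. Since the forces are bounded,
\begin{equation}\label{eq:Gamma}
\Gamma\le C_1+C_1\sum_{l\ge0}\vartheta^l\,|\xi_{-l}|\,,
\end{equation}
where $\xi_0,\xi_{-1},\dots$ are the current and past inputs in those coordinates. This holds for the stationary chain and for the chain started at the origin. The constants $C_1$ and $\vartheta<1$ may depend on $h$, but not on $\ell_*,r,\delta$.

Start the chain at the origin and consider coordinate $i$ after $n$ iterations. Let $j<n$ be the last iteration that visits a position with $Q_i\le4$. By \eqref{eq:X},
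\[
X_n\le\frac{4\ell_i}\delta+\Gamma_j+5f\alpha-f\alpha(n-1-j)+\sqrt{2\alpha}\sum_{l=j}^{n-1}\xi_l\,.
\]
Take a union bound over $j$, and argue in the same way on the negative side. It follows that $(|q_i|-4\ell_i/\delta)_+$ has exponential tails, uniformly in $n$ and $\delta$. The momenta have uniformly Gaussian tails. The Krylov--Bogoliubov theorem gives an invariant law with the same tails.

For small $f$ and $\delta$, the Hessian of $V$ is small, so the maps in the proof of Lemma~\ref{lem:reg} are diffeomorphisms. After a fixed number of iterations, the transition laws are therefore equivalent to Lebesgue measure. So the invariant law is unique.

Call the \emph{reduced state} the triple consisting of $Q$, the ratchet positions modulo the period of $U$, and $p$. Its stationary laws are tight. Pass to a convergent sequence $\delta\to0$, and let $\nu$ be the limiting law of $Q$. It is carried by $[-4,4]^d$.

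\noindent\textbf{The clock avoids the origin.} Restrict \eqref{eq:X} to the two clock coordinates, and call their position $q_c$. Put $f_*=\kappa^2\ell_*$ and $R=\delta|X|/\ell_*$. Then $R-|\Theta|\to0$ in probability. Let $\psi$ be smooth and nondecreasing on $[0,\infty)$, with $\psi'$ compactly supported in $[0,\frac12)$. Stationarity of $\psi(R)$ and Taylor's formula give
\begin{equation}\label{eq:clockstat}
\bE\big[\psi'(R)(|X'|-|X|)\big]\to0\,.
\end{equation}
On $\{\psi'(R)>0\}$, outside an event of vanishing probability, every force in the iteration has the form
\[
f_*\Big(\frac{q_c}{\sqrt{1+|q_c|^2}}+e\Big)\qquad\text{with }|e|\le\frac1{\sqrt2}+O(\delta)\le\frac34\,.
\]

Let $C_2$ be the mean of the right side of \eqref{eq:Gamma}, and put $K=16(1+C_2)$. Suppose first that $|X|\ge K$. The vector $q_c/\sqrt{1+|q_c|^2}$ is then within $2(1+\Gamma)/K$ of $X/|X|$. By convexity of the norm,
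\[
|X'|-|X|\ge\alpha f_*\Big(\frac14-\frac{2(1+\Gamma)}K\Big)+\sqrt{2\alpha}\,\frac X{|X|}\cdot\xi\,.
\]
Suppose next that $|X|<K$. Then $\bE_\xi|X+\sqrt{2\alpha}\,\xi|-|X|\ge c_1$, where $c_1>0$ depends only on $K$ and $\alpha$. The force changes $|X'|$ by at most $2\alpha f_*$. We choose $\ell_*$ so small that $3\alpha f_*\le c_1$. Combining the two cases,
\[
\bE\big[\psi'(R)(|X'|-|X|)\big]\ge\alpha f_*\,\bE\Big[\psi'(R)\Big(\frac14-\frac{2(1+\Gamma)}K\Big)\Big]-o(1)\,.
\]
The factor $\psi'(R)$ changes by $O(\delta)$ in $L^2$ per iteration. It is therefore asymptotically independent of each input $\xi_{-l}$, and \eqref{eq:Gamma} gives $\limsup\bE[\psi'(R)\Gamma]\le C_2\,\bE_\nu\psi'(|\Theta|)$. Now \eqref{eq:clockstat} yields $0\ge\frac18\alpha f_*\,\bE_\nu\psi'(|\Theta|)$. Since $\psi$ was arbitrary, $\nu(|\Theta|<\frac12)=0$.

\noindent\textbf{Averaging.} We follow the occupation measure method \cite{Kurtz}. The update of the reduced state is a function of that state, the noise and $\delta$. This function is continuous at $\delta=0$ wherever $\Theta\ne0$. So the limiting law is invariant for the chain with $\delta=0$. In that chain $Q$ is frozen and the coordinates evolve separately. The force on coordinate $i$ is $F_i(Q)$, with the additional term $-\sw((Q_i^*-Q_i)/r)\,U'$ for a ratchet. The conditional laws given $Q$ are then almost surely invariant for these one-dimensional chains.

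Let $\ell_ib_i(Q)$ be the velocity of coordinate $i$ under its conditional law. For smooth compactly supported $\psi$, divide the identity $\bE[\psi(Q')-\psi(Q)]=0$ by $\delta\tau$ and let $\delta\to0$. The increments of $q$ have uniformly bounded moments, so we obtain \eqref{eq:div}. It extends to all smooth $\psi$ because $\nu$ has compact support.

Property (1) follows from \eqref{eq:X}, since the momentum is stationary. For (2), suppose that $Q_i\le\min\{Q_i^*-r,3\}$. Then the switch equals $1$ and the wall force is nonnegative, so $-c_0h^2\le F_i\le4f$. Proposition~\ref{prop:ratchet} gives $b_i\ge c_0h^2/\ell_i\ge c_0$. The other case follows by reflection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Only (2) remains to be proved. We use \eqref{eq:div} repeatedly, and all statements hold $\nu$-almost surely.

\noindent\textbf{The clock stays in an annulus.} With $\Sigma'$ and $\omega$ acting on each component,
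\[
b_\Theta=\mu\kappa^2\Big(-N'(|\Theta|)\frac\Theta{|\Theta|}+\Sigma'(\Xi-\Theta)\Big)-\frac{3f\mu}{\ell_*}\,\omega(\Theta)\,.
\]
Thus $\Theta\cdot b_\Theta<0$ when $|\Theta|>1$. Test with a function of $|\Theta|$ whose derivative is positive on $(1,\infty)$ and zero elsewhere. This gives $\frac12\le|\Theta|\le1$, and hence $|b_\Theta|\le2\mu\kappa^2$.

\noindent\textbf{The ratchets follow their targets.} Let $i$ be a ratchet. Suppose that $|Q_i^*-l(\Theta)|\le r'$ for a linear form $l$ of norm at most $\sqrt2$. On the set $\{Q_i-l(\Theta)>r'+r\}$, Proposition~\ref{prop:slow} and \eqref{eq:kappa} give
\[
b_i-l(b_\Theta)\le-c_0+3\mu\kappa^2<0\,.
\]
Testing with a function of $Q_i-l(\Theta)$ as above shows that this set is null. The same holds on the other side. We apply this to the guide with $r'=0$, and then to the motors by induction along the tree. The result is
\begin{equation}\label{eq:track}
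|\Xi_1-\Xi_1^*|,\ |\Xi_2-\Xi_2^*|\le r\,,\qquad |y_x-\Theta_1|\le|\sfS|\,r\quad\text{for all }x\,.
\end{equation}

\noindent\textbf{The levers follow the clock.} Put $\zeta_x=z_x-\Theta_1$ and test with $\frac12\sum_xg_x^2\zeta_x^2$. The walls contribute a nonpositive term, because $\zeta_x\,\omega(z_x)\ge0$. The inequality $s\rho'(s)\ge|s|-r$ and \eqref{eq:track} give
\[
\sum_x\zeta_x\,\partial_{z_x}W_0\ge\kappa|\zeta|_*-O(r)\,.
\]
Together with Lemma~\ref{lem:gears}, this yields
\[
0=\bE_\nu\sum_xg_x^2\zeta_x(b_{z_x}-b_{\Theta_1})\le(-\mu\kappa+6\mu\kappa^2)\,\bE_\nu|\zeta|_*+O(r)\,.
\]
Since $\kappa\le\frac1{12}$, we get $\bE_\nu|\zeta|_*=O(r)$. In particular $\bE_\nu|z_o-\Theta_1|=O(r)$.

\noindent\textbf{The lever at $o$ is out of equilibrium.} By \eqref{eq:track}, $\Sigma'(\Xi-\Theta)=\Theta^\perp/4+O(r)$. Therefore
\[
\Theta_1b_{\Theta_2}-\Theta_2b_{\Theta_1}=\tfrac14\mu\kappa^2|\Theta|^2+O(r)\ge\tfrac1{16}\mu\kappa^2-O(r)\,.
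\]
Testing with $\Theta_1\Theta_2$ gives $\bE_\nu[\Theta_1b_{\Theta_2}]\ge\mu\kappa^2/32-O(r)$. Testing with $z_o\Theta_2$ then gives
\[
-\frac\mu{g_o}\bE_\nu[\Theta_2F_{z_o}]=\bE_\nu[z_o\,b_{\Theta_2}]\ge\frac{\mu\kappa^2}{32}-O(r)\,.
\]
Fix $r$ so small that the right side is at least $\mu\kappa^2/40$.

Let $q_i$ be the lever coordinate at $o$, so that $\partial_iV=-F_{z_o}(Q)$. Let $\chi$ be a smooth function of $\Theta_2$ that is bounded by one and equals $\Theta_2/2$ when $|\Theta_2|\le1$. For small $\delta$ in the chosen sequence,
\[
\bE_{\pi_h}[\chi\,\partial_iV]\ge\frac{\kappa^2g_o}{100}\ge\frac{\kappa^2}{100}\Cp_{h^4}(o)^{1/2}\,.
\]
Since $\chi$ does not depend on $q_i$, the left side equals $\bE_{\pi_h}[\chi\,\partial_i\log(\pi_h/\pi)]$, which is at most $\cB(o)$. As $\kappa$ is independent of $G$ and $h$, this proves \eqref{eq:witness}.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}
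\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. On $(\bZ/L\bZ)^n$, diagonalizing the Laplacian by Fourier series gives
\[
\frac1{\Cp_\lambda(o)}\asymp\frac1{\lambda L^n}+\int_{1/L}^1\frac{s^{n-1}}{\lambda+s^2}\,{\rm d}s\,.
\]
For small $\lambda$, the right side is comparable to $(\lambda L^n)^{-1}+a_n$, where $a_1=\lambda^{-1/2}$, $a_2=\log(1/\lambda)$, and $a_n=1$ for $n\ge3$. Taking $\lambda=h^4$ gives (1).

For (2), define $\Cp^\infty_\lambda$ on $G_\infty$, for $\lambda\ge0$, as the infimum in \eqref{eq:cap} over finitely supported functions. By restriction, the capacity in any subgraph is at most $\Cp_\lambda^\infty$. Conversely, let $\lambda>0$ and take a pointwise subsequential limit of the minimizers along an exhaustion. By Fatou's lemma, its energy is at most the supremum of the finite capacities. The energy is equivalent to the squared $\ell^2$ norm, so the limit can be approximated by finitely supported functions. The supremum therefore equals $\Cp^\infty_\lambda(o)$. As $\lambda\downarrow0$, this decreases to $\Cp_0^\infty(o)$, which vanishes exactly when $G_\infty$ is recurrent \cite[Chapter~2]{LP}.
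\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marg}]
Let $\nu$ and $\nu'$ be the conditional laws of $q_\Lambda$ under $\pi_h$ and $\pi$, given the same configuration outside $\Lambda$. The density of $\nu'$ is within a factor $e^{C|\Lambda|}$ of the uniform density. So $\nu'$ satisfies a Poincar\'e inequality with constant $e^{C|\Lambda|}$. With $g={\rm d}\nu/{\rm d}\nu'$,
\[
\|\nu-\nu'\|_{\rm TV}^2\le1-\Big(\int\sqrt g\,{\rm d}\nu'\Big)^2=\operatorname{Var}_{\nu'}\sqrt g\le e^{C|\Lambda|}I(\nu|\nu')\,.
\]
Average over the outside configuration under $\pi_h$. Then $\pi_h^{\Lambda_0}$ is within $e^{C|\Lambda|}\cB(\Lambda)$ of a mixture of conditional laws of $q_{\Lambda_0}$ under $\pi$. The law $\pi^{\Lambda_0}$ is another such mixture. Two such mixtures are within $\osc(\Lambda_0,\Lambda)$ of each other, so Theorem~\ref{thm:upper} gives \eqref{eq:marg}.

Now suppose that the Gibbs measure is unique. As $\Lambda$ exhausts $G_\infty$, every weak limit of conditional laws with arbitrary boundary conditions is a Gibbs measure. Their marginal densities on $\Lambda_0$ are uniformly Lipschitz. By compactness, $\osc(\Lambda_0,\Lambda)\to0$.

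Fix $\Lambda$ for which this oscillation is as small as desired. For all $N$ with $\Lambda\cup\partial\Lambda\subset G_N$, the first term of \eqref{eq:marg} does not depend on $N$. The second is at most $e^{C|\Lambda|}\Cp^\infty_{h^4}(\Lambda)^{1/2}$, which tends to zero with $h$ because finite sets in a recurrent graph have zero capacity. For the finitely many remaining $N$, apply \eqref{eq:marg} with $\Lambda$ equal to all of $G_N$. The oscillation is then zero, and the capacity is $h^4$ times the number of sites.
\end{proof}

\end{document}
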